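# A Golden Ratio Threshold for Detecting the Direction of Nearly Gaussian AR(1) Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Time reversal makes the residuals of a causal AR(1) process more Gaussian, and this effect can be used to detect the direction of time. We ask how accurate any decision rule can be when the noise is unknown. Accuracy is measured by the error exponent, and the benchmark is an oracle that knows the coefficient and the noise density. We consider positive Lipschitz noise densities with tails $O(x^{-4})$. In the limit in which the noise approaches a Gaussian in Hellinger distance, we find the exact fraction of the oracle exponent that a rule can guarantee. This fraction is one if and only if the coefficient is at most $(\sqrt5-1)/2$, and it tends to zero as the coefficient tends to one. It is attained by a Gaussianity measure that needs only a compact range for the coefficient, location and scale. An example with Gaussian mixtures shows that, without the restriction to nearly Gaussian noise, no rule can guarantee a fraction above $2/3$.

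## 1 Introduction

The direction of a non-Gaussian autoregressive series can be recovered from its values [Weiss, 1975; Peters *et al.*, 2009]. Hernández-Lobato *et al.* [2011] gave a simple way to do so. They showed that, for an AR(1) process with coefficient $0<|\phi|<1$, time reversal multiplies the $n$-th cumulant of the residuals by

$$c_n(\phi)=(-\phi)^n+(1-\phi^2)^n(1-\phi^n)^{-1}. \qquad (1)$$

Since $|c_n(\phi)|<1$ for $n\ge3$, they choose the ordering with the less Gaussian residuals. They also observed that the effect is strongest when $|\phi|$ is near the golden ratio conjugate $\phi_g=(\sqrt5-1)/2$.

We determine how far rules of this kind can be improved when the noise is nearly Gaussian, which is where the two directions are hard to tell apart. Assume that the noise has a positive Lipschitz density with tails $O(x^{-4})$, and let $u_3,u_4,\dots$ be the Hermite coefficients of its square root. To leading order, an oracle that knows the model has error exponent $\sum_n(1-c_n)u_n^2$. We construct a Gaussianity measure that achieves $\sum_n(1-|c_n|)u_n^2$, knowing only a compact range for the coefficient, location and scale. We then prove that, as the noise tends to a Gaussian, no rule has a better worst-case ratio to the oracle. The bound covers independence tests, and also rules that are told the value of $\phi$.

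The signs of the numbers (1) therefore decide whether ignorance of the noise has a cost. In the Gaussian limit it has none for $\phi\le\phi_g$, and an unavoidable one for every $\phi>\phi_g$. Far from the Gaussian there is a cost for every $\phi\ne0$. We construct pairs of Gaussian mixtures such that every rule loses almost a third of the oracle exponent on one of the two.

## 2 Error Exponents for the Direction of a Time Series

A *model* is a pair $\theta=(\phi,p)$, where $0<|\phi|<1$ and $p$ is a density. Let $\mathcal P_J$ be the set of $J$-Lipschitz densities with $p(x)\le J(1+|x|)^{-4}$. A density, or a model, is *regular* if $p$ is positive and belongs to some $\mathcal P_J$. Its cumulants of order three and higher need not exist.

A regular model defines the stationary causal process

$$X_t=\phi X_{t-1}+\epsilon_t,$$

where the $\epsilon_t$ are i.i.d. with density $p$. The density $q_\theta$ of $X_t$ is positive and at most $\sup p$. A sample $x=(x_1,\dots,x_T)$ has density

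$$P_\theta(x)=q_\theta(x_1)\prod_{t=2}^T p(x_t-\phi x_{t-1}).$$

Read backwards, it has density $\tilde P_\theta(x)=P_\theta(\tilde x)$, where $\tilde x=(x_T,\dots,x_1)$.

A *rule* $R$ answers "forward" or "backward" for each sample of each length, possibly at random. Its error probability and its error exponent are

$$\mathrm{err}_T(\theta)=\tfrac12P_\theta(\text{backward})+\tfrac12\tilde P_\theta(\text{forward}),\qquad \mathcal E_R(\theta)=\liminf_{T\to\infty}-\tfrac1T\log \mathrm{err}_T(\theta).$$

The *oracle exponent* is $\mathcal E^*(\theta)=\sup_R\mathcal E_R(\theta)$. Our lower bounds on the error start from the inequality

$$\mathrm{err}_T(\theta)+\mathrm{err}_T(\theta')\ge\tfrac12\int\min(P_\theta,\tilde P_{\theta'}), \qquad (2)$$

which holds for every rule.

For any two models, regular or not, define the kernel

$$K_{\theta\theta'}(x,y)=\sqrt{p(y-\phi x)\,p'(x-\phi' y)}.$$

It acts on $L^2(\mathbb R)$ as an integral operator of Hilbert–Schmidt norm $(1-\phi\phi')^{-1/2}$. Let $\beta(\theta,\theta')$ be minus the logarithm of its spectral radius.

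**Lemma 2.1.** *Let $\theta=(\phi,p)$ be regular, and let $\theta^-=(\phi,p(-\,\cdot))$ be its mirror image. Then $\mathcal E^*(\theta)=\beta(\theta,\theta)$, and every rule satisfies*

$$\min\{\mathcal E_R(\theta),\mathcal E_R(\theta^-)\}\le\beta(\theta,\theta^-).$$

The proof is in Appendix A.1.

## 3 Main Result

The time-reversed residuals are

$$\tilde\epsilon_t=X_t-\phi X_{t+1}=\sum_{k\ge0}\rho_k\epsilon_{t+1-k},\qquad \rho_0=-\phi,\quad \rho_k=(1-\phi^2)\phi^{k-1}\ \ (k\ge1).$$

Thus $c_n=\sum_k\rho_k^n$ and $c_2=1$, so that $|c_n|\le\max(|\phi|,1-\phi^2)^{n-2}$. On compact subsets of $0<|\phi|<1$, the numbers $|c_n|$ with $n\ge3$ are therefore bounded away from one. By (1), they are also Lipschitz in $\phi$ on such sets, uniformly in $n$.

Let $g_{m,\sigma}$ be the $\mathcal N(m,\sigma^2)$ density. The Hermite functions $h_n=\sqrt{g_{0,1}}\,He_n/\sqrt{n!}$ form an orthonormal basis of $L^2(\mathbb R)$. Let $\mathcal H$ be the closed span of $h_3,h_4,\dots$. We say that a model has *coordinates* $(\lambda,u)$, with $\lambda=(\phi,m,\sigma)$ and $u=\sum_{n\ge3}u_nh_n\in\mathcal H$, if

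$$\sqrt{\sigma\,p(m+\sigma s)}=\sqrt{1-\|u\|^2}\;h_0(s)+u(s).$$

Every model has coordinates. Indeed, $\int\sqrt{p\,g_{m,\sigma}}$ is positive and tends to zero as $(m,\sigma)$ leaves all compact sets, so it has a maximum. At the maximum its two partial derivatives vanish, and this removes the components along $h_1$ and $h_2$. With this choice, if $p\to g_{m_0,\sigma_0}$ in Hellinger distance, then $(m,\sigma)\to(m_0,\sigma_0)$ and $u\to0$.

Fix a compact set $\mathcal K\subset\{(\phi,m,\sigma):0<|\phi|<1,\ \sigma>0\}$. The next expansion is derived in Appendix A.2.

**Lemma 3.1.** *Let $\theta$ and $\theta'$ have coordinates $(\lambda,u)$ and $(\lambda',v)$ with $\lambda,\lambda'\in\mathcal K$. Put $d=|\lambda-\lambda'|$ and $\delta=\|u\|+\|v\|$. For sufficiently small $\delta$,*

$$\beta(\theta,\theta')=\beta_0(\lambda,\lambda')+\frac{\|u\|^2+\|v\|^2}{2}-\sum_{n\ge3}c_n(\phi)u_nv_n+O(d^2\delta+d\delta^2+\delta^3),$$

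*where $\beta_0(\lambda,\lambda)=0$ and $\beta_0(\lambda,\lambda')\ge ad^2$ for some $a>0$. All constants depend only on $\mathcal K$.*

**Theorem 3.2.** *There are constants $A,\delta_0>0$ and a rule $R^\circ$, depending only on $\mathcal K$, such that every regular model with coordinates $\lambda\in\mathcal K$ and $\|u\|\le\delta_0$ satisfies*

$$\Big|\mathcal E^*(\theta)-\sum_{n\ge3}(1-c_n(\phi))u_n^2\Big|\le A\|u\|^3, \qquad (3)$$

$$\mathcal E_{R^\circ}(\theta)\ \ge\ B(\lambda,u):=\sum_{n\ge3}(1-|c_n(\phi)|)u_n^2-A\|u\|^3. \qquad (4)$$

*Proof.* Lemmas 2.1 and 3.1 with $\theta'=\theta$ give (3). The rule $R^\circ$ is constructed, and (4) is proved, in Section 4. □

Define the *local efficiency* of a rule at $\lambda=(\phi,m,\sigma)$ as

$$\mathrm{eff}_R(\lambda)=\liminf_{p\to g_{m,\sigma}}\frac{\mathcal E_R(\phi,p)}{\mathcal E^*(\phi,p)}.$$

Here $p$ ranges over regular non-Gaussian densities, and convergence is in Hellinger distance. The limit $T\to\infty$ is taken first, with the noise held fixed.

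**Theorem 3.3.** *For $0<|\phi|<1$, every rule satisfies*

$$\mathrm{eff}_R(\lambda)\ \le\ \xi(\phi):=\inf_{n\ge3}\frac{1-|c_n(\phi)|}{1-c_n(\phi)}.$$

*The rule $R^\circ$ attains equality at every interior point of $\mathcal K$. Moreover, $\xi(\phi)=1$ if and only if $\phi\le\phi_g$, and $\xi(\phi)\sim\frac32(1-\phi)$ as $\phi\to1$.*

*Proof.* We first prove the bound. After composing $R$ with an affine map of the data, we may take $m=0$ and $\sigma=1$. Since $\mathcal E_R\le\mathcal E^*$, only the indices with $c_n<0$ need attention, and these are odd. Fix one such $n$.

Let $w$ be an odd, smooth, compactly supported function of unit norm that is orthogonal to $h_1$. Such functions lie in $\mathcal H$ and come arbitrarily close to $h_n$. For small $\tau>0$, the density

$$p=\big(\sqrt{1-\tau^2}\,h_0+\tau w\big)^2$$

is regular and has coordinate $u=\tau w$. Its mirror image has coordinate $-\tau w$. By Lemmas 2.1 and 3.1,

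$$\min\{\mathcal E_R(\theta),\mathcal E_R(\theta^-)\}\le\tau^2\sum_k(1+c_k)w_k^2+O(\tau^3).$$

Both oracle exponents equal $\tau^2\sum_k(1-c_k)w_k^2+O(\tau^3)$. This is positive, so neither density is Gaussian. Letting $\tau\to0$ and then $w\to h_n$ gives $\mathrm{eff}_R\le(1+c_n)/(1-c_n)$, as required.

For attainment, note that

$$\sum_n(1-|c_n|)u_n^2\ge\xi(\phi)\sum_n(1-c_n)u_n^2,$$

and that the last sum is at least a constant multiple of $\|u\|^2$. The cubic terms in (3) and (4) are therefore negligible as $u\to0$.

It remains to examine the signs in (1). If $n$ is even or $\phi<0$, both terms are positive. If $0<\phi\le\phi_g$, then $1-\phi^2\ge\phi$, so again $c_n>0$. If $\phi>\phi_g$, then $1-\phi^2<\phi$, and $c_n/\phi^n\to-1$ along the odd integers. Finally, every negative $c_n$ is at least $-\phi^3$, and $c_3=-\phi^3+O((1-\phi)^2)$. This gives the behaviour as $\phi\to1$. □

Some values of the optimal local efficiency are:

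| $\phi$ | $\le0.618$ | $0.65$ | $0.7$ | $0.8$ | $0.9$ |
|---|---|---|---|---|---|
| $\xi(\phi)$ | $1$ | $0.92$ | $0.75$ | $0.41$ | $0.17$ |

The loss has a simple cause. Above $\phi_g$, time reversal changes the sign of some odd cumulants. The oracle knows the original signs and can exploit the change. A rule that must also handle the mirrored noise cannot. For symmetric noise one can take $u$ even, and the leading terms of (3) and (4) then agree for every $\phi$.

## 4 An Optimal Gaussianity Measure

We first choose $A$ and $\delta_0$ so that

$$\beta(\theta,\theta')\ \ge\ \tfrac12B(\lambda,u)+\tfrac12B(\lambda',v) \qquad (5)$$

whenever $\lambda,\lambda'\in\mathcal K$ and $\|u\|,\|v\|\le\delta_0$. In Lemma 3.1, use

$$|c_n(\phi)u_nv_n|\le\tfrac12|c_n(\phi)|u_n^2+\tfrac12\big(|c_n(\phi')|+O(d)\big)v_n^2.$$

For small $\delta_0$, the term $O(d^2\delta)$ is at most $ad^2/2$ in magnitude. The terms $O(d\delta^2)$ are at most $ad^2/2+O(\delta^4)$. Since $\beta_0\ge ad^2$, the only remaining error is $O(\|u\|^3+\|v\|^3)$. Hence (5) holds for large $A$.

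Let $\Theta_J$ be the set of coordinates $(\lambda,u)$ with $\lambda\in\mathcal K$ and $\|u\|\le\delta_0$ that belong to a model with $p\in\mathcal P_J$. It can be identified with a closed subset of $\mathcal K\times\mathcal P_J$. By the Arzelà–Ascoli theorem and the tail bound, $\mathcal P_J$ is compact in the uniform norm, and $p\mapsto\sqrt p$ is continuous from $\mathcal P_J$ to $L^2$. Thus $\Theta_J$ is compact and $B$ is continuous on it. We consider only integers $J$ for which $\Theta_J$ is nonempty.

Define a score $S_J$ by

$$\frac{\log S_J(x)}{T-1}=\max_{(\lambda,u)\in\Theta_J}\Big\{\frac1{T-1}\sum_{t=2}^T\log p(x_t-\phi x_{t-1})+B(\lambda,u)\Big\}. \qquad (6)$$

For each $\phi$, the data enter only through the empirical distribution of the residuals. The first term alone would give a likelihood estimate of their negative entropy. The second term is an additional reward for non-Gaussianity, with weights set by (1). The rule $R^\circ$ answers "forward" exactly when $S_J(x)>S_J(\tilde x)$, where $J=J_T$ is chosen below.

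*Proof of (4).* Put $I_{J,T}=\int\sqrt{S_J(x)S_J(\tilde x)}\,dx$. If the true coordinates lie in $\Theta_J$, then

$$P_\theta(x)\le(\sup p)\,e^{-(T-1)B(\lambda,u)}S_J(x).$$

When a forward sample is misclassified, $S_J(x)\le\sqrt{S_J(x)S_J(\tilde x)}$. The same argument applies to backward samples, so

$$\mathrm{err}_T(\theta)\le(\sup p)\,e^{-(T-1)B(\lambda,u)}I_{J,T}. \qquad (7)$$

We claim that $\limsup_T T^{-1}\log I_{J,T}\le0$ for each fixed $J$. For a pair $z=((\lambda,u),(\lambda',v))\in\Theta_J^2$, set

$$M_z=e^{(B(\lambda,u)+B(\lambda',v))/2}K_{\theta\theta'}.$$

By (5), $M_z$ has spectral radius at most one. Also,

$$\sqrt{S_J(x)S_J(\tilde x)}=\max_z\prod_{t=2}^TM_z(x_{t-1},x_t).$$

The value $M_z(x,y)$ is continuous in $z$. Because

$$|y-\phi x|+|x-\phi'y|\ge\big(1-\max(|\phi|,|\phi'|)\big)(|x|+|y|),$$

it has the square-integrable bound

$$M_z(x,y)\le C_J(1+|x|+|y|)^{-2}. \qquad (8)$$

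Let $\bar M$ be the pointwise supremum of these kernels over a ball around $z$. As the ball shrinks, $\bar M\to M_z$ in Hilbert–Schmidt norm, by dominated convergence. The spectral radius is upper semicontinuous. Given $\varepsilon>0$, we can therefore cover $\Theta_J^2$ by finitely many balls whose kernels $\bar M_i$ have spectral radius below $e^\varepsilon$.

By (8), the functions $\bar M_i1$ and $\bar M_i^*1$ are $O((1+|x|)^{-1})$, so they lie in $L^2$. Hence

$$I_{J,T}\le\sum_i\langle\bar M_i^*1,\bar M_i^{T-3}\bar M_i1\rangle=O(e^{\varepsilon T}),$$

which proves the claim.

Let $J_T$ be the largest $J\le T$ with $I_{J,T}\le e^{T/J}$. If there is none, the rule answers arbitrarily. By the claim, $J_T\to\infty$. The true coordinates lie in $\Theta_{J_T}$ for all large $T$, and (7) gives (4). □

## 5 Related Work

The Gaussianization effect of [Hernández-Lobato *et al.*, 2011] is related to minimum entropy deconvolution [Donoho, 1981]. It was later applied to vector autoregressions [Morales-Mombiela *et al.*, 2013] and to nonlinear cause–effect pairs [Hernández-Lobato *et al.*, 2016]. Rules based on independence were developed in [Peters *et al.*, 2009; Bauer *et al.*, 2016], and Janzing [2010] connects the asymmetry with entropy production. For i.i.d. causal data, Hyvärinen and Smith [2013] compare entropies through a likelihood ratio, and Kpotufe *et al.* [2014] prove the consistency of entropy rules. Laplante *et al.* [2026] obtain identification and convergence results for the Wasserstein distance to the Gaussian. To our knowledge, none of these works determines the best error exponent attainable with unknown noise.

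For two known hypotheses, the optimal exponent is due to Chernoff [1952] for i.i.d. data and to Koopmans [1960] for Markov chains. Lemma 2.1 is a version of Koopmans' result, proved here under our assumptions.

The guaranteed fraction of an oracle exponent is the competitive minimax criterion of Feder and Merhav [2002]. The device of adding a target exponent to the log-likelihood, used in (6), is also theirs. The fraction is known to be below one in some decoding problems [Huleihel *et al.*, 2014]. Our contribution is to evaluate it, in the Gaussian limit, for the nonparametric direction problem, and to bound it away from that limit. The cost of unknown noise for the different task of estimating the coefficients of a noncausal autoregression is studied in [Gassiat, 1993].

## 6 An Example Far from the Gaussian

Theorem 3.3 might suggest that, for $\phi\le\phi_g$, some rule matches the oracle for every noise density. This is false.

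**Theorem 6.1.** *Let $0<|\phi|<1$ and $\varepsilon>0$. There are two models with coefficient $\phi$, whose noise densities are finite Gaussian mixtures and whose oracle exponents are positive, such that every rule satisfies $\mathcal E_R\le(\frac23+\varepsilon)\mathcal E^*$ for at least one of them.*

*Proof.* Take the Kautz digraph on $D+1$ letters. Its vertices are the ordered pairs of distinct letters, and its arcs have the form $(a,b)\to(b,c)$. It has $n_0=D(D+1)$ vertices and $N=Dn_0$ arcs, and all in-degrees and out-degrees equal $D$. It has no loops, and a walk of length two is determined by its endpoints.

Assign to the vertices real numbers $z_i$ that are linearly independent over $\mathbb Q(\phi)$. For a small $\eta>0$, let $\theta=(\phi,p)$ and $\theta'=(\phi,p')$, where

$$p=\frac1N\sum_{i\to j}g_{z_j-\phi z_i,\,\eta},\qquad p'=\frac1N\sum_{i\to j}g_{z_i-\phi z_j,\,\eta}.$$

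*Bound for an arbitrary rule.* Let $(i_t)$ be the stationary random walk on the digraph. Let $(Y_t)$ be an independent stationary AR(1) process with coefficient $\phi$ and noise density $g_{0,\eta}$. Let $Q$ be the density of $(z_{i_t}+Y_t)_{t=1}^T$.

Write $Q$ as an average over the $n_0D^{T-1}$ walks. Bound the density of $Y_1$ by its maximum, and extend the sum from walks to all sequences of arcs. This gives

$$Q(x)\le C\,n_0^T\prod_{t=2}^Tp(x_t-\phi x_{t-1}),$$

with $C$ independent of $T$. Since $(Y_t)$ is reversible, the same bound holds with $\prod_tp'(x_{t-1}-\phi x_t)$.

By stationarity, there is a constant $c>0$ such that $q_\theta(x_1)$ and $q_{\theta'}(x_T)$ both exceed $c$ with $Q$-probability at least $1/2$. Hence $\int\min(P_\theta,\tilde P_{\theta'})\ge c\,n_0^{-T}/(2C)$, and (2) gives

$$\min\{\mathcal E_R(\theta),\mathcal E_R(\theta')\}\le\log n_0. \qquad (9)$$

*Bound for the oracle.* The kernel

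$$K_\eta(x,y)=\sqrt{g_{0,\eta}(y-\phi x)\,g_{0,\eta}(x-\phi y)}$$

has operator norm one, because it is symmetric and $\beta_0(\lambda,\lambda)=0$. By subadditivity of the square root, $NK_{\theta\theta}$ is at most a sum of translates of $K_\eta$. There is one translate for each ordered pair of arcs $i\to j$ and $k\to l$. Its centre $(x_0,y_0)$ satisfies

$$(1-\phi^2)x_0=z_j-\phi z_i+\phi z_l-\phi^2z_k, \qquad (10)$$

and $y_0$ is obtained by exchanging the two arcs.

We claim that at most 272 pairs of arcs share a value of $x_0$. By linear independence, $x_0$ determines the set $Z$ of vertices with a nonzero coefficient in (10), and $|Z|\le4$. Since there are no loops, each vertex receives at most one term from each arc. The sums $1+\phi$, $1-\phi^2$ and $-\phi-\phi^2$ are nonzero, so cancellation occurs only when $i=l$. There are two cases.

- If $i\ne l$, all four vertices lie in $Z$. This leaves at most $4^4$ choices.
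- If $i=l$, then $j,k\in Z$, and the walk $k\to i\to j$ is determined by its endpoints. This leaves at most $4^2$ choices.

The claim follows, and the same bound holds for $y_0$.

The centres do not depend on $\eta$. Surround their distinct coordinates by fixed disjoint intervals, and restrict each translate to the corresponding square. By the claim and the Cauchy–Schwarz inequality, the sum of the restricted kernels has operator norm at most 272. The discarded parts tend to zero in Hilbert–Schmidt norm as $\eta\to0$. For small $\eta$, Lemma 2.1 therefore gives

$$\mathcal E^*(\theta)\ge\log(N/273).$$

The density $p'$ is obtained by the same construction from the reversed digraph, which has the same properties. So the same bound holds for $\mathcal E^*(\theta')$. Since $\log n_0/\log(N/273)\to2/3$ as $D\to\infty$, the theorem follows from (9). □

## 7 Concluding Remarks

For AR(1) series with regular, nearly Gaussian noise, comparing a suitable Gaussianity measure in the two directions gives the best possible local efficiency. The magnitudes of the coefficients $c_n(\phi)$ determine what this comparison guarantees. Their signs determine whether an oracle can do better, and this makes the golden ratio conjugate an exact threshold.

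The score (6) serves to prove attainability, and we have not given an efficient way to compute it. We do not know whether the constant $2/3$ in Theorem 6.1 is sharp for any $\phi$. The extension to ARMA processes also remains open.

## A Derivations

We use Jentzsch's theorem [Schaefer, 1974, §V.6] in the following form. If a Hilbert–Schmidt kernel on $L^2(\mathbb R)$ is positive, its spectral radius $\Lambda$ is positive and is a simple eigenvalue. The rest of the spectrum has smaller modulus, and the left and right eigenfunctions $l$ and $r$ are positive almost everywhere. We normalize them by $\langle l,r\rangle=1$.

### A.1 Proof of Lemma 2.1

The kernel $K_{\theta\theta}$ is symmetric, so its norm equals its spectral radius. The likelihood ratio rule for $\theta$ has error

$$\tfrac12\int\min(P_\theta,\tilde P_\theta)\le\tfrac12\big\langle\sqrt{q_\theta},K_{\theta\theta}^{T-1}\sqrt{q_\theta}\big\rangle\le\tfrac12e^{-(T-1)\beta(\theta,\theta)}.$$

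By (2), both statements of the lemma now follow if we show that

$$\int\min(P_\theta,\tilde P_{\theta'})\ge e^{-T\beta(\theta,\theta')-o(T)}\qquad\text{for }\theta'\in\{\theta,\theta^-\}. \qquad (11)$$

Apply Jentzsch's theorem to $K=K_{\theta\theta'}$. The function

$$Q(x)=\Lambda^{1-T}\,l(x_1)\,r(x_T)\prod_{t=2}^TK(x_{t-1},x_t)$$

is the density of a stationary Markov chain. Its transition density is positive, so the chain is ergodic. With $\ell(x,y)=\log p(y-\phi x)-\log p'(x-\phi y)$, we have

$$\frac{\min(P_\theta,\tilde P_{\theta'})}{Q}\ge\Lambda^{T-1}\exp\Big(-\tfrac12\Big|\sum_{t=2}^T\ell(x_{t-1},x_t)\Big|\Big)\frac{\min\{q_\theta(x_1),q_{\theta'}(x_T)\}}{l(x_1)r(x_T)}. \qquad (12)$$

By stationarity, the logarithm of the last fraction is bounded in $Q$-probability.

Regularity gives $\int p\log^2p<\infty$, so $K\ell\in L^2(\mathbb R^2)$. By the Cauchy–Schwarz inequality, $\ell$ is integrable under the pair density $l(x)K(x,y)r(y)/\Lambda$.

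Consider the map $(x,y)\mapsto(y,x)$ if $\theta'=\theta$, and the map $(x,y)\mapsto(-y,-x)$ if $\theta'=\theta^-$. It preserves $K$ and changes the sign of $\ell$. Because the eigenvalue is simple, $l(x)$ is proportional to $r(x)$ in the first case and to $r(-x)$ in the second. The map therefore preserves the pair density, and $\ell$ has mean zero.

By the ergodic theorem, the sum in (12) is $o(T)$ in $Q$-probability. Integrating (12) against $Q$ proves (11). □

### A.2 Proof of Lemma 3.1

For $f,f'\in L^2(\mathbb R)$, put

$$K[f,f'](x,y)=\frac1{\sqrt{\sigma\sigma'}}\,f\Big(\frac{y-\phi x-m}{\sigma}\Big)f'\Big(\frac{x-\phi'y-m'}{\sigma'}\Big).$$

This expression is bilinear, with Hilbert–Schmidt norm $\|f\|\|f'\|(1-\phi\phi')^{-1/2}$. Set $K_0=K[h_0,h_0]$ and $K_1=K[u,h_0]+K[h_0,v]$. Then

$$K_{\theta\theta'}=\sqrt{(1-\|u\|^2)(1-\|v\|^2)}\,\big(K_0+K_1+K[u,v]+O(\delta^3)\big). \qquad (13)$$

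**The Gaussian term.** Let $F(\omega)=\sigma^2|1-\phi e^{i\omega}|^{-2}$ and $\bar m=m/(1-\phi)$, and define $F'$ and $\bar m'$ likewise. Move the origin to the point $(z,z)$ at which $K_0$ is largest on the diagonal. Then, for some $\nu$,

$$K_0(x,y)=(2\pi\sigma\sigma')^{-1/2}\exp\big\{-\mu+\nu(x-y)-\tfrac12(a_1x^2-2bxy+a_2y^2)\big\},$$

where $a_1a_2>b^2$ and

$$\mu=\frac{(\bar m-\bar m')^2}{4(F(0)+F'(0))},\qquad a_1+a_2-2b\cos\omega=\frac1{2F(\omega)}+\frac1{2F'(\omega)}.$$

Let $\zeta$ be the larger root of $\zeta^2-(a_1+a_2)\zeta+b^2=0$. It exceeds $a_1$, $a_2$ and $|b|$. Gaussian integration gives the positive eigenfunctions and their eigenvalue:

$$r(x)\propto e^{\nu x-(\zeta-a_2)x^2/2},\qquad l(x)\propto e^{-\nu x-(\zeta-a_1)x^2/2},\qquad \Lambda_0=e^{-\mu}(\sigma\sigma'\zeta)^{-1/2}.$$

All of these depend smoothly on $(\lambda,\lambda')$, as does $z$. By Jensen's formula, the averages over $\omega$ of $\log(a_1+a_2-2b\cos\omega)$ and of $\log F$ are $\log\zeta$ and $2\log\sigma$. Therefore

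$$\beta_0:=-\log\Lambda_0=\mu+\frac1{4\pi}\int_{-\pi}^{\pi}\log\cosh\Big(\tfrac12\log\frac{F}{F'}\Big)\,d\omega.$$

This vanishes when $\lambda=\lambda'$. On $\mathcal K^2$, the integrand is at least a constant multiple of $\log^2(F/F')$. The Fourier coefficients of $\log F$ of orders zero and one are $2\log\sigma$ and $\phi$. Parseval's identity and the formula for $\mu$ now give $\beta_0\ge ad^2$.

**The perturbation.** Let $\Pi f=\langle l,f\rangle r$, and let $G=(\Lambda_0-K_0)^{-1}(I-\Pi)$ be the reduced resolvent. Under a small perturbation $\Delta$, the simple isolated eigenvalue $\Lambda_0$ becomes

$$\Lambda_0+\langle l,\Delta r\rangle+\langle l,\Delta G\Delta r\rangle+O(\|\Delta\|^3)$$

[Kato, 1976, §§II.2 and VII.1]. Because of the spectral gap, this eigenvalue remains the spectral radius. By continuity and compactness, both statements hold uniformly on $\mathcal K^2$. Applying them to (13) gives

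$$\beta(\theta,\theta')=\beta_0+\frac{\|u\|^2+\|v\|^2}2-\frac{L_1+L_2}{\Lambda_0}+\frac{L_1^2}{2\Lambda_0^2}+O(\delta^3), \qquad (14)$$

where

$$L_1=\langle l,K_1r\rangle,\qquad L_2=\langle l,K[u,v]r\rangle+\langle K_1^*l,GK_1r\rangle.$$

These forms depend smoothly on $(\lambda,\lambda')$, even though $u$ and $v$ are only square-integrable. To see this, take the arguments of $u$ and $v$ as integration variables. The maps $(u,v)\mapsto K_1r$ and $(u,v)\mapsto K_1^*l$, and the form $\langle l,K[u,v]r\rangle$, are then given by kernels that are products of Gaussian functions of two independent linear forms. Here we use that $\phi,\phi'\ne0$ and $\phi\phi'\neq1$. Such kernels vary smoothly in $L^2(\mathbb R^2)$, and $G$ varies smoothly in operator norm. In particular,

$$L_2/\Lambda_0=L_2\big|_{\lambda'=\lambda}+O(d\delta^2). \qquad (15)$$

**The linear term.** When $\lambda'=\lambda$, we may standardize to $m=0$ and $\sigma=1$. Let $q$ be the stationary density of the Gaussian AR(1) process. Its reversibility gives

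$$K_0(x,y)=\sqrt{q(x)/q(y)}\;g_{0,1}(y-\phi x),\qquad l=r=\sqrt q,\qquad\Lambda_0=1. \qquad (16)$$

For general $(\lambda,\lambda')$, we have $\langle l,K[f,h_0]r\rangle=\langle f,w\rangle$ for all $f\in L^2$, where $w$ is a Gaussian function that depends smoothly on the parameters. By (16), $w=h_0$ when $d=0$. Thus $w=h_0e^{\chi}$ for a quadratic polynomial $\chi$ with coefficients $O(d)$, and

$$\|w-h_0(1+\chi)\|=O(d^2).$$

Since $u$ is orthogonal to $h_0$, $h_1$ and $h_2$, it follows that $\langle u,w\rangle=O(d^2\|u\|)$. The same argument applies to $v$. Hence

$$L_1=O(d^2\delta). \qquad (17)$$

**The quadratic term.** Take $\lambda'=\lambda$, standardized as in (16), and compute expectations under the Gaussian AR(1) process. Put $U=u/h_0$, $V=v/h_0$ and $W_t=U(\epsilon_t)+V(\tilde\epsilon_{t-1})$. We have $\mathbf E[W_t]=0$ and $G=\sum_{k\ge0}K_0^k(I-\Pi)$, so (16) gives

$$L_2=\mathbf E[U(\epsilon_0)V(\tilde\epsilon_{-1})]+\sum_{k\ge1}\mathbf E[W_0W_k].$$

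For $k\ge1$, $\epsilon_k$ is independent of $W_0$. By reversibility, $\tilde\epsilon_{-1}$ is independent of $W_k$. Only the following terms remain:

$$L_2=\sum_{k\ge0}\mathbf E[U(\epsilon_0)V(\tilde\epsilon_{k-1})].$$

The variables $\epsilon_0$ and $\tilde\epsilon_{k-1}$ are jointly Gaussian, with unit variances and correlation $\rho_k$. By Mehler's formula, the $k$-th term equals $\sum_nu_nv_n\rho_k^n$. The double series converges absolutely, and so

$$L_2\big|_{\lambda'=\lambda}=\sum_{n\ge3}c_n(\phi)u_nv_n.$$

Substituting this identity, (15) and (17) into (14) proves the lemma. □

## References

[Bauer *et al.*, 2016] S. Bauer, B. Schölkopf, and J. Peters. The arrow of time in multivariate time series. In *ICML*, 2016.

[Chernoff, 1952] H. Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. *Annals of Mathematical Statistics*, 23(4):493–507, 1952.

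[Donoho, 1981] D. Donoho. On minimum entropy deconvolution. In *Applied Time Series Analysis II*, pages 565–608. Academic Press, 1981.

[Feder and Merhav, 2002] M. Feder and N. Merhav. Universal composite hypothesis testing: A competitive minimax approach. *IEEE Transactions on Information Theory*, 48(6):1504–1517, 2002.

[Gassiat, 1993] E. Gassiat. Adaptive estimation in noncausal stationary AR processes. *Annals of Statistics*, 21(4):2022–2042, 1993.

[Hernández-Lobato *et al.*, 2011] J. M. Hernández-Lobato, P. Morales-Mombiela, and A. Suárez. Gaussianity measures for detecting the direction of causal time series. In *IJCAI*, 2011.

[Hernández-Lobato *et al.*, 2016] D. Hernández-Lobato, P. Morales-Mombiela, D. Lopez-Paz, and A. Suárez. Non-linear causal inference using Gaussianity measures. *Journal of Machine Learning Research*, 17, 2016.

[Huleihel *et al.*, 2014] W. Huleihel, N. Weinberger, and N. Merhav. Erasure/list random coding error exponents are not universally achievable. arXiv:1410.7005, 2014.

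[Hyvärinen and Smith, 2013] A. Hyvärinen and S. M. Smith. Pairwise likelihood ratios for estimation of non-Gaussian structural equation models. *Journal of Machine Learning Research*, 14:111–152, 2013.

[Janzing, 2010] D. Janzing. On the entropy production of time series with unidirectional linearity. *Journal of Statistical Physics*, 138(4):767–779, 2010.

[Kato, 1976] T. Kato. *Perturbation Theory for Linear Operators*. Springer, second edition, 1976.

[Koopmans, 1960] L. H. Koopmans. Asymptotic rate of discrimination for Markov processes. *Annals of Mathematical Statistics*, 31(4):982–994, 1960.

[Kpotufe *et al.*, 2014] S. Kpotufe, E. Sgouritsa, D. Janzing, and B. Schölkopf. Consistency of causal inference under the additive noise model. In *ICML*, 2014.

[Laplante *et al.*, 2026] F. Laplante, C. Ambroise, and P. Humbert. Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832, 2026.

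[Morales-Mombiela *et al.*, 2013] P. Morales-Mombiela, D. Hernández-Lobato, and A. Suárez. Statistical tests for the detection of the arrow of time in vector autoregressive models. In *IJCAI*, 2013.

[Peters *et al.*, 2009] J. Peters, D. Janzing, A. Gretton, and B. Schölkopf. Detecting the direction of causal time series. In *ICML*, pages 801–808, 2009.

[Schaefer, 1974] H. H. Schaefer. *Banach Lattices and Positive Operators*. Springer, 1974.

[Weiss, 1975] G. Weiss. Time-reversibility of linear stochastic processes. *Journal of Applied Probability*, 12(4):831–836, 1975.
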